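# How Coarse Can a Label Hierarchy Be? Tight Bounds for Invariance Learning under Log-Linear Domain Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance Learning (IL) based on a label hierarchy annotates its additional domains with coarse labels only. Invariance of the fine label implies invariance of the coarse label, but the converse can fail. We determine how coarse a well-chosen hierarchy can be. We assume that the domains are exponential tilts, from a known linear family, of a known reference model in which each input has at most $r$ possible classes. We ask for one fixed hierarchy that retains a fraction $1-\varepsilon$ of the Fisher information in *every* direction of shift, where $\varepsilon\le1/9$. In the worst case, the required number of coarse classes is $\Theta(r/\varepsilon+\sqrt{rD/\varepsilon})$ for a family with $D$ parameters, $\Theta(rh/\varepsilon)$ for shifts of a linear head on $h$ features, and $\Theta(r/\varepsilon)$ for nonparametric shifts of a conditionally independent context. The number of fine classes does not enter these bounds. For shifts of bounded strength, with $\varepsilon$ rescaled accordingly, the coarse excess risk controls the fine one. For finite-dimensional families, validation with coarse labels is then asymptotically almost as accurate as with fine labels. The upper bounds are existence results, and follow from a spectral colouring theorem proved by the Kadison–Singer method.

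## 1 Introduction

A classifier trained in one domain may rely on correlations that disappear in another. Invariance Learning (IL) compares several domains and keeps the features whose relation to the label is common to all of them [1, 2]. When there are thousands of classes, labeling all these domains is expensive.

Toyota and Fukumizu [3] proposed to collect the fine label $Y$ in a single domain, and only a coarse label $Z=g(Y)$ in the others. Their method rests on the fact that a feature invariant for $Y$ is invariant for $Z$. A learner needs the opposite implication, and with finite data needs it quantitatively: a shift that matters for $Y$ should be about as visible through $Z$. Their cross-validation (CV) methods meet the same gap, since they replace the unobserved fine risk by surrogates.

This paper asks when the gap can be closed, and with how few coarse classes. Two simple choices of $g$ do not give a satisfactory answer. We could separate every two classes that are ever confused, but this may need as many coarse classes as fine ones, even if each input has only two possible classes. We could draw $g$ at random, which loses little information on average. However, the direction of the shift is unknown, and a random hierarchy can be almost blind in some direction unless its size is proportional to the number of fine classes (Section 5).

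We show that much smaller hierarchies exist. Throughout, the label distributions of the domains are exponential tilts of a known reference model, and the tilts belong to a known linear family. Our contributions in this model are the following.

- We find the worst-case number of coarse classes needed to retain a fraction $1-\varepsilon$ of the Fisher information in every direction, up to absolute constants, for $\varepsilon\le 1/9$ and three kinds of family (Theorems 2.2 and 2.3). It depends on the ambiguity of a single input and on the family, but not otherwise on the number of fine classes.
- We prove converses to the implication of [3]. For a suitable hierarchy, the coarse distribution of a domain determines its fine distribution (Theorem 2.1). For shifts of bounded strength, coarse and fine excess risks agree up to a factor $1-\varepsilon$ (Theorem 2.5).
- For bounded shifts in a finite-dimensional family, we give a validation method for arbitrary predictors with square-integrable loss. Its asymptotic variance is at most $(1-\varepsilon)^{-1}$ times that of hold-out validation with fine labels (Theorem 3.1).
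- We prove a spectral colouring theorem (Theorem 2.4). In particular, every weighted graph with Laplacian $L$ has a partition into $m$ parts such that the edges inside the parts have Laplacian at most $(1+\sqrt2)^2L/m$.

## 2 Label hierarchies for Invariance Learning

**Notations.** The input space is $\mathcal X$, and the set of fine labels is $[K]=\{1,\dots,K\}$. A *hierarchy* is a map $g:[K]\to[m]$, and $Z=g(Y)$. For a predictor $p(y|x)$, put $p(z|x)=\sum_{g(y)=z}p(y|x)$, and put $p(y|x,z)=p(y|x)/p(z|x)$ when $g(y)=z$. The fine and coarse risks in domain $e$ are
$$\mathcal R^e(p)=\mathbb E[-\log p(Y^e|X^e)],\qquad \mathcal R^e_Z(p)=\mathbb E[-\log p(Z^e|X^e)].$$
We write $A\preceq A'$ if $A'-A$ is positive semidefinite (PSD), and identify quadratic forms with symmetric matrices.

### 2.1 Review of Invariance Learning with coarse labels

Let $\mathcal E_{ad}$ be the finite set of observed domains, including the finely labeled one. Define
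$$\mathcal I_{tr}=\{\Phi: P(Y^e|\Phi(X^e))\text{ is the same for all }e\in\mathcal E_{ad}\},$$
and define $\mathcal I_{ad}$ in the same way with $Z^e$ in place of $Y^e$. The method of [3] minimizes the risk over $\mathcal I_{ad}$ in place of the unobservable set $\mathcal I_{tr}\subset\mathcal I_{ad}$.

If $g(y)=g(y')$, a domain can move probability between $y$ and $y'$ without changing the distribution of $(X,Z)$. A converse for a non-injective $g$ therefore requires a model of the shifts.

### 2.2 Identification from higher label data

Fix a reference distribution $P^0(dx,y)=\mu(dx)\eta(y|x)$ and a linear space $\mathcal T$ of bounded measurable functions $\theta(x,y)$. We assume that every observed domain has the form
$$P^e(dx,y)=\mu^e(dx)\,p_{\theta^e}(y|x),\qquad p_\theta(y|x)=\frac{\eta(y|x)\exp\theta(x,y)}{\sum_{y'}\eta(y'|x)\exp\theta(x,y')},\tag{1}$$
where $\theta^e\in\mathcal T$ and $\mu^e$ is any distribution equivalent to $\mu$. The reference can be the finely labeled domain, or any fitted model for which (1) holds. We treat three families.

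- **(F) Finite-dimensional family.** $\mathcal T$ is any space of dimension at most $D$, where $D\ge1$.
- **(H) Linear head.** $\mathcal T=\{W_y^\top\varphi(x):W_1,\dots,W_K\in\mathbb R^h\}$ for a fixed bounded, possibly nonlinear, map $\varphi:\mathcal X\to\mathbb R^h$. If $\eta$ is a softmax layer on $\varphi$, this describes domains that differ in the last layer.
- **(C) Context.** Here $x=(x_1,x_2)$, $P^0=P^I(dx_1,y)\,\nu(dx_2)$, and $\mathcal T$ consists of all bounded measurable functions $\theta(x_2,y)$. In this case we set $h=1$.

Let $S(x)=\{y:\eta(y|x)>0\}$. We say that the reference has *ambiguity* $r\ge2$ if $|S(x)|\le r$ for $\mu$-a.e. $x$.

**Theorem 2.1 (Identification).** *Assume that the reference has ambiguity $r$. There is a hierarchy with at most $r\sqrt D$ classes in case (F), and at most $r(r-1)h$ classes in cases (H) and (C), such that for all $\theta,\theta'\in\mathcal T$,*
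$$p_\theta(z|x)=p_{\theta'}(z|x)\ \text{ for all }z\text{ and a.e. }x\quad\Longrightarrow\quad p_\theta(y|x)=p_{\theta'}(y|x)\ \text{ for all }y\text{ and a.e. }x.$$
*In case (C), the hierarchy depends only on $P^I$.*

The proof is in Appendix A. Under (1), the coarse distributions thus determine every $P^e$, however strong the shift. Hence they determine $\mathcal I_{tr}$ among all measurable features.

### 2.3 Construction of an efficient hierarchy

Identification does not say how much data is needed. For a distribution $P$ of $(X,Y)$, define
$$J^P_Y(\theta)=\mathbb E_P\operatorname{Var}_P(\theta(X,Y)\mid X),\qquad J^P_{Y|Z}(\theta)=\mathbb E_P\operatorname{Var}_P(\theta(X,Y)\mid X,Z).$$
The Fisher information of a fine label about a shift in direction $\theta$ is $J_Y^P(\theta)$. That of a coarse label is $J_Z^P=J_Y^P-J_{Y|Z}^P$. We omit the superscript when $P=P^0$.

Let $\rho(g)\in[0,1]$ be the smallest number such that
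$$J_{Y|Z}(\theta)\le\rho(g)\,J_Y(\theta)\qquad\text{for all }\theta\in\mathcal T.$$
This is the largest fraction of missing information in the sense of [4].

Abbreviate $\eta_y=\eta(y|X)$ and $\theta_y=\theta(X,y)$. For each pair of classes, define
$$Q_{yy'}(\theta)=\mathbb E_\mu\Bigl[\frac{\eta_y\eta_{y'}}{\eta_y+\eta_{y'}}(\theta_y-\theta_{y'})^2\Bigr],\qquad 0/0:=0.$$
Let $\kappa\ge0$ be the smallest number with $\sum_{y<y'}Q_{yy'}\le\kappa J_Y$ on $\mathcal T$. Ambiguity $r$ implies $\kappa\le r-1$ (Appendix C).

The constant $\kappa$ is also meaningful when $\eta$ has full support. In case (C), a comparison of coefficients bounds it by the largest ratio $\mathbb E[\eta_y\eta_{y'}/(\eta_y+\eta_{y'})]/\mathbb E[\eta_y\eta_{y'}]$.

**Theorem 2.2 (Efficient hierarchies).** *For every reference distribution, every $K$ and every $m\ge1$, there is a hierarchy $g:[K]\to[m]$ such that*
$$\rho(g)\le\kappa\Bigl(\frac4m+\frac{16D}{m^2}\Bigr)\ \text{ in case (F)},\qquad \rho(g)\le\kappa\,\frac{(1+\sqrt{2h})^2}{m}\ \text{ in cases (H) and (C)}.$$
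*In case (C), both $g$ and $\kappa$ depend only on $P^I$.*

Under ambiguity $r$, we therefore obtain $\rho(g)\le\varepsilon$ with
$$m=\bigl\lceil 8r/\varepsilon+6\sqrt{rD/\varepsilon}\,\bigr\rceil\ \text{ in case (F)},\qquad m=\lceil 6rh/\varepsilon\rceil\ \text{ in cases (H) and (C)}.$$
These sizes have the optimal order in all parameters jointly.

**Theorem 2.3 (Optimality).** *Let $r\ge2$, $h\ge1$, $D\ge1$ and $0<\varepsilon\le1/9$. In each case there are $K$, a reference of ambiguity $r$ and a family $\mathcal T$ for which every $g:[K]\to[m]$ with $\rho(g)\le\varepsilon$ has*
$$m\ge\frac1{18}\Bigl(\frac r\varepsilon+\sqrt{\frac{rD}\varepsilon}\Bigr)\ \text{ in case (F)},\qquad m\ge\frac{rh}{12\varepsilon}\ \text{ in cases (H) and (C)},$$
*where $h=1$ in case (C).*

Theorem 2.2 follows from the next statement about matrices, which is our main technical result.

**Theorem 2.4 (Spectral colouring).** *Let $Q_{uv}$ be PSD matrices indexed by the unordered pairs in $[K]$. Put $Q_U=\sum_{\{u,v\}\subset U}Q_{uv}$ for $U\subset[K]$, and $Q=Q_{[K]}$. For $g:[K]\to[m]$, let $Q_g$ be the sum of $Q_{uv}$ over the pairs with $g(u)=g(v)$.*

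1. *If $\operatorname{rank}Q_U\le h|U|$ for all $U$, then some $g$ satisfies $Q_g\preceq\frac{(1+\sqrt{2h})^2}{m}Q$.*
2. *If $\operatorname{rank}Q\le D$, then some $g$ satisfies $Q_g\preceq\bigl(\frac4m+\frac{16D}{m^2}\bigr)Q$.*

Graph Laplacians satisfy the first hypothesis with $h=1$. The proof orders the classes so that each one carries little information jointly with its predecessors, and then colours them in that order by a barrier argument. Theorems 2.4, 2.2 and 2.3 are proved in Appendices B, C and D.

The barrier argument is not an efficient algorithm. For cases (H) and (C), Appendix B also gives a greedy rule that attains $\rho(g)\le4\kappa(1+h\log(hK))/m$ using at most $Km$ matrix exponentials.

### 2.4 Theoretical analysis for finite shifts

For $B>1$, let $\mathcal T_B$ be the set of $\theta\in\mathcal T$ such that $\theta(x,y)-\theta(x,y')\le\log B$ for a.e. $x$ and all $y,y'\in S(x)$. These tilts change the odds of two classes by at most a factor $B$. We call a domain *$(B,\Gamma)$-bounded* if $\theta^e\in\mathcal T_B$ and $a\le d\mu^e/d\mu\le\Gamma a$ for some $a>0$. Define the excess risks
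$$\Delta^e_Y(\theta)=\mathcal R^e(p_\theta)-\mathcal R^e(p_{\theta^e}),\qquad \Delta^e_Z(\theta)=\mathcal R^e_Z(p_\theta)-\mathcal R^e_Z(p_{\theta^e}).$$

**Theorem 2.5 (Transfer of excess risk).** *Assume $\Gamma B^3\rho(g)\le\varepsilon<1$. For every $(B,\Gamma)$-bounded domain $e$ and every $\theta\in\mathcal T_B$,*
$$(1-\varepsilon)\,\Delta^e_Y(\theta)\le\Delta^e_Z(\theta)\le\Delta^e_Y(\theta).$$
*Moreover, $J^{P^e}_{Y|Z}\le\varepsilon J^{P^e}_Y$ on $\mathcal T$.*

Thus a guarantee for the coarse task is also a guarantee for the fine task, with no additive error.

We next apply this to the constraint of [3]. For a feature $\Phi$, let $\mathrm{KL}^{e,e'}_Y(\Phi)$ be the Kullback–Leibler divergence of $P(Y^e|\Phi(X^e))$ from $P(Y^{e'}|\Phi(X^{e'}))$, averaged over domain $e$. Define $\mathrm{KL}^{e,e'}_Z(\Phi)$ likewise.

**Corollary 2.6 (Coarse invariance implies fine invariance).** *Suppose that $P^e=P^I(dx_1,y)\,q^e(x_2|y)\,\nu(dx_2)$, where all the densities $q^e$ take values in an interval $[a,Ba]$. Consider the features $\Phi(x)=(x_1,\psi(x_2))$ with $\psi$ measurable.*

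1. *If $P^I$ has ambiguity $r$, there is a hierarchy with at most $r(r-1)$ classes for which every such $\Phi\in\mathcal I_{ad}$ belongs to $\mathcal I_{tr}$.*
2. *If $0<\varepsilon<1$ and $m\ge6\kappa B^4/\varepsilon$, there is $g:[K]\to[m]$ such that $\mathrm{KL}^{e,e'}_Z(\Phi)\ge(1-\varepsilon)\,\mathrm{KL}^{e,e'}_Y(\Phi)$ for all such $\Phi$ and all $e,e'$.*

For the proofs of both results, see Appendix E.

## 3 Hyperparameter selection

### 3.1 The unobserved part of the risk

Hyperparameter selection is a known difficulty of IL [5]. With coarse labels, even the risks on the observed domains are unavailable. Theorem 3.1 of [3] gives the decomposition
$$\mathcal R^e(p)=\mathcal R^e_Z(p)+\mathbb E[-\log p(Y^e|X^e,Z^e)].$$
Their Method I omits the last term, and their Method II takes it from the finely labeled domain. Both estimates are biased in general. With an efficient hierarchy, the last term can be estimated in domain $e$ itself.

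### 3.2 Method: completing the coarse labels

Let $(x_i,z_i)_{i\le n}$ be an i.i.d. validation sample from domain $e$. Let $f_\lambda$, $\lambda\in\Lambda$, be finitely many predictors trained on independent data. They need not belong to the model (1).

First, compute a maximizer $\hat\theta$ of $\sum_i\log p_\theta(z_i|x_i)$ over $\mathcal T_B$. Second, for a loss function $\ell(x,y)$, put
$$\hat{\mathcal R}^e[\ell]=\frac1n\sum_{i=1}^n\ \sum_{y:\,g(y)=z_i}p_{\hat\theta}(y|x_i,z_i)\,\ell(x_i,y).$$
Finally, select $\hat\lambda$ to minimize $\max_{e\in\mathcal E_{ad}}\hat{\mathcal R}^e[-\log f_\lambda]$.

### 3.3 Theoretical analysis of the method

**Theorem 3.1 (Efficiency of coarse validation).** *Let $\mathcal T$ be finite-dimensional and $\Gamma B^3\rho(g)\le\varepsilon<1$. Let domain $e$ be $(B',\Gamma)$-bounded for some $B'<B$. For every $\ell\in L^2(P^e)$, as $n\to\infty$,*
$$\sqrt n\bigl(\hat{\mathcal R}^e[\ell]-\mathbb E_{P^e}\ell\bigr)\to\mathcal N(0,\sigma^2)\ \text{ in distribution},\qquad \sigma^2\le\frac{\operatorname{Var}_{P^e}(\ell)}{1-\varepsilon}.$$
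*If these conditions hold for all $e\in\mathcal E_{ad}$ and all $\ell=-\log f_\lambda$, then $\hat\lambda$ minimizes $\max_{e\in\mathcal E_{ad}}\mathcal R^e(f_\lambda)$ with probability tending to one.*

The proof is in Appendix F. Hold-out validation with fine labels has asymptotic variance $\operatorname{Var}_{P^e}(\ell)$. So $n/(1-\varepsilon)$ coarse labels are asymptotically at least as accurate as $n$ fine labels. One hierarchy serves all predictors, and also all differences of two losses.

As with fine labels, optimality on unseen domains needs diverse observed domains. Consider the variable-selection setting of [3] with its conditions (a)–(c), and let $\beta$ be the risk of the invariant predictor. A candidate without spurious variables has the same risk in all domains, and this risk is at least $\beta$. Also, $\beta$ is the smallest worst-case risk over all domains [3, Appendix B]. Under the assumptions of Theorem 3.1, our choice is therefore asymptotically optimal whenever each spurious candidate has risk above $\beta$ in some observed domain. This requirement is implied by the almost-everywhere condition (d) of [3].

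## 4 Related work

**Invariance with limited labels.** The closest work is [3], which takes the hierarchy as given. Its authors later studied the optimality of IL with fine labels [6]. Recent papers treat missing outcomes [7] and auxiliary labels in latent factor models [8]. Exponential tilting is an established model of domain shift [9]. To our knowledge, the number of coarse classes needed in this setting has not been determined before.

**Learning from coarse labels.** Fotakis et al. [10] simulate statistical queries using a random partition that approximately preserves total variation distances between all label distributions. A single fixed partition has this property only if it merges no classes. Xu et al. [11] study a linear model with a scalar coarse response, which leaves all but one response direction uninformed. Barnes et al. [12] bound the trace of the Fisher information after quantization, whereas we seek a guarantee in every direction. Exact recovery of $Y$ from $(X,Z)$ is Witsenhausen's problem [13]. It requires a proper colouring of the confusion graph, which can need $K$ colours even for $r=2$.

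**Spectral partitions.** We use the barrier method of Marcus, Spielman and Srivastava [14] and its higher-rank extension by Cohen [15] and Brändén [16]. Lemma B.1 is their argument with choices that may depend on earlier choices, and we claim no novelty for it. Our counting of traces extends Foster's identity for effective resistances [17].

The paving theorem of [14] bounds the diagonal blocks of an adjacency matrix in operator norm. That bound does not control directions in which the Laplacian is small, which Theorem 2.4 does. Kadison–Singer partitions of a fixed list of matrices can now be computed in polynomial time [18, 19]. Those algorithms do not apply directly here, since our lists depend on the colours already chosen.

## 5 Examples

**Classes on a cycle.** Let $X$ be uniform on $\mathbb Z_K$ with $K\ge3$, let $\eta(\cdot|x)$ be uniform on $\{x,x+1\}$, and take case (H) with $\varphi\equiv1$. Then
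$$J_Y(\theta)=\frac1{4K}\sum_y(\theta_y-\theta_{y+1})^2,$$
and $J_{Y|Z}$ is the same sum over the adjacent pairs that $g$ merges. Suppose one such pair is merged, say $\{K-1,0\}$. The tilt $\theta_y=y$ gives
$$\rho(g)\ge\frac{(K-1)^2}{(K-1)^2+(K-1)}=1-\frac1K.$$
For odd $K$, every binary hierarchy merges an adjacent pair. A uniformly random hierarchy avoids this with probability at most $(1-1/m)^{K-1}$, so it needs $m$ of order $K$.

In contrast, Theorem 2.2 shows that for *every* problem with $r=2$ and $h=1$, six classes retain at least $1-(1+\sqrt2)^2/6>1/35$ of the information in every direction.

**Easy coarse tasks.** Suppose that $\mathcal T$ contains all functions of $y$ alone. Let
$$G_Y=\mathbb E\Bigl[1-\sum_y\eta(y|X)^2\Bigr]>0,\qquad G_Z=\mathbb E\Bigl[1-\sum_z\eta(z|X)^2\Bigr]$$
measure the difficulty of the two tasks. Take the $\theta_y$ to be independent random signs. The mean of $J_Y(\theta)$ is $G_Y$, and the mean of $J_Z(\theta)$ is
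$$\mathbb E\sum_{z:\,\eta(z|X)>0}\Bigl(\frac1{\eta(z|X)}-1\Bigr)\sum_{g(y)=z}\eta_y^2\ \le\ G_Z.$$
Hence $1-\rho(g)\le G_Z/G_Y$. A coarse task much easier than the target, such as deciding whether a picture contains a bird, is necessarily inefficient for some shift. An efficient hierarchy has to separate classes that are confused with one another.

## 6 Conclusion

For log-linear domain shifts, we have determined the worst-case size of a hierarchy that preserves the information in every direction. For linear heads and context shifts, the size is governed by the ambiguity of an input and the number of parameters per class, however many classes there are. Under bounded shifts, such a hierarchy transfers excess risk bounds, and for finite-dimensional families it permits nearly lossless validation.

The results assume that the shift family is correctly specified. They count coarse classes and not human effort, and the hierarchies need not be semantic. We do not know whether the factor $\Gamma B^3$ is optimal, or whether the logarithm in the greedy rule can be removed. For $r=2$ and $h=1$, six classes guarantee an efficiency independent of $K$ and two do not. The cases of three to five classes are not settled here.

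## Appendix A. Proof of Theorem 2.1

First let $\mathcal T$ be finite-dimensional. For $S\subset[K]$, put $\mathcal X_S=\{x:S(x)=S\}$. Call $\xi\in\mathcal T$ *flat on $S$* if $\xi(x,y)=\xi(x,y')$ for all $y,y'\in S$ and a.e. $x\in\mathcal X_S$.

We construct a graph on $[K]$ and subspaces $V_0=\mathcal T\supsetneq V_1\supsetneq\cdots$. At step $k$, choose a set $S_k$ on which some element of $V_{k-1}$ is not flat, and stop if there is none. Such a set has $\mu(\mathcal X_{S_k})>0$, so $|S_k|\le r$. Join $y,y'\in S_k$ unless every $\xi\in V_{k-1}$ satisfies $\xi(x,y)=\xi(x,y')$ a.e. on $\mathcal X_{S_k}$. Let $V_k$ consist of the elements of $V_{k-1}$ that are flat on $S_k$. Let $g$ be a proper colouring of the final graph with the fewest colours, say $m$.

**Identification.** Suppose the coarse probabilities of $\theta$ and $\theta'=\theta+\xi$ agree. Then for a.e. $x$ there is $c(x)>0$ such that
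$$\sum_{g(y)=z}p_\theta(y|x)\exp\xi(x,y)=c(x)\sum_{g(y)=z}p_\theta(y|x)\qquad\text{for all }z.$$
Assume $\xi\in V_{k-1}$. Classes of $S_k$ with the same colour are not joined. So for a.e. $x\in\mathcal X_{S_k}$, the function $\xi(x,\cdot)$ is constant on each colour class within $S_k$. The display then gives $\exp\xi(x,y)=c(x)$ on $S_k$, that is, $\xi\in V_k$. By induction $\xi$ lies in the last subspace, and is flat on every $S$. Hence $p_{\theta'}=p_\theta$ a.e.

**Number of colours.** Each step adds at most $\binom r2$ edges. In case (F) there are at most $D$ steps. An optimal colouring has an edge between any two colours, so $m(m-1)\le r(r-1)D$. This implies $m\le r\sqrt D$.

In case (H), for nonempty $U\subset[K]$ define
$$\mathcal N_U=\{\xi\in\mathcal T:\xi(\cdot,y)=\xi(\cdot,y')\text{ for all }y,y'\in U\},\qquad \operatorname{codim}\mathcal N_U\le h(|U|-1).\tag{2}$$
Suppose step $k$ joins $y,y'\in U$. Every element of $V_k+\mathcal N_U$ has equal values at $y$ and $y'$ a.e. on $\mathcal X_{S_k}$, while some element of $V_{k-1}$ does not. Thus $V_k+\mathcal N_U\subsetneq V_{k-1}+\mathcal N_U$. By (2), this happens at most $h(|U|-1)$ times. Every induced subgraph therefore has a vertex of degree less than $r(r-1)h$, and greedy colouring gives $m\le r(r-1)h$.

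In case (C), use the colouring for $P^I$ and $\varphi\equiv1$. By Fubini's theorem, we may apply its conclusion to $\theta(x_2,\cdot)$ and $\theta'(x_2,\cdot)$ for $\nu$-a.e. $x_2$. $\square$

## Appendix B. Proof of Theorem 2.4

We state a lemma, derive the theorem from it, and then prove the lemma.

**Lemma B.1.** *Let $A_1,\dots,A_K$ be PSD matrices with $\sum_kA_k\preceq I$ and $\operatorname{tr}A_k\le\tau$, where $\tau>0$. At step $k$, a finite nonempty list of PSD matrices is offered, whose average is $\preceq A_k$. The list may depend on the earlier choices. Then one can choose $N_k$ from the $k$-th list so that $\sum_kN_k\preceq(1+\sqrt\tau)^2I$.*

**Proof of Theorem 2.4.** We may assume $Q\ne0$. Every $Q_{uv}$ vanishes on the kernel of $Q$. After restricting to the range of $Q$ and conjugating by $Q^{-1/2}$, we may therefore assume $Q=I$. Put $w_{uv}=\operatorname{tr}Q_{uv}$.

*Part 1.* Since $0\preceq Q_U\preceq I$,
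$$\sum_{\{u,v\}\subset U}w_{uv}=\operatorname{tr}Q_U\le\operatorname{rank}Q_U\le h|U|.$$
So every nonempty $U$ contains a class $v$ with $\sum_{u\in U\setminus\{v\}}w_{uv}\le2h$. Place such a class last, remove it, and repeat. After renumbering, the matrices $A_k=\sum_{i<k}Q_{ik}$ satisfy $\operatorname{tr}A_k\le2h$ and $\sum_kA_k=I$.

We colour the classes in this order. Given $g(1),\dots,g(k-1)$, put
$$M_{k,c}=\sum_{i<k,\ g(i)=c}Q_{ik}\qquad(c\in[m]).$$
Whatever the earlier colours are, the matrices $mM_{k,c}$ have average $A_k$. Also $Q_g=\sum_kM_{k,g(k)}$. Lemma B.1 gives a colouring with $mQ_g\preceq(1+\sqrt{2h})^2I$.

*Part 2.* Now $\sum_{u<v}w_{uv}\le D$. Put $\omega=8D/m^2$ and $\bar w_{uv}=\min(w_{uv},\omega)$. Call a pair *heavy* if $w_{uv}>\omega$. The average $\bar w$-degree within a nonempty set $U$ is at most
$$\min\bigl(2D/|U|,\ \omega|U|\bigr)\le\sqrt{2D\omega}=4D/m.$$
As before, we can order the classes so that $\sum_{i<k}\bar w_{ik}\le4D/m$ for every $k$. Class $k$ then forms at most $4D/(m\omega)=m/2$ heavy pairs with its predecessors. Let $A_k$ be the sum of $Q_{ik}$ over its other predecessors. Then $\operatorname{tr}A_k\le4D/m$ and $\sum_kA_k\preceq I$.

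At step $k$, call a colour admissible if no heavy predecessor of $k$ has it. There are at least $m/2$ admissible colours, and their matrices $M_{k,c}$ sum to at most $A_k$. Hence the matrices $(m/2)M_{k,c}$, for admissible $c$, have average $\preceq A_k$. Lemma B.1 gives
$$Q_g\preceq\frac2m\bigl(1+2\sqrt{D/m}\bigr)^2I\preceq\Bigl(\frac4m+\frac{16D}{m^2}\Bigr)I.\qquad\square$$

**Proof of Lemma B.1.** A real polynomial is *real stable* if it has no zero whose coordinates all have positive imaginary part. In one variable this means that it is real-rooted.

Let $\mathcal S$ be the set of real polynomials $p$ on symmetric matrices with the following property: for every symmetric $M$ and all PSD $C_1,\dots,C_n$, the polynomial $s\mapsto p(M+\sum_is_iC_i)$ is real stable or zero. By Propositions 3.6 and 3.9 and Corollary 3.8 of [14], $\mathcal S$ contains $\det$ and is closed under $1-\partial_A$ for $A\succeq0$. Here $\partial_A$ is the derivative in direction $A$.

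Write $M\in\operatorname{Ab}(p)$ if $p(M+N)>0$ for all $N\succeq0$. For such $M$, put $b^A_p(M)=\partial_Ap(M)/p(M)$, which is linear in $A$. Let $p\in\mathcal S$, $M\in\operatorname{Ab}(p)$ and $A,N\succeq0$. We use two facts.

- (S1) $0\le b^A_p(M+N)\le b^A_p(M)$.
- (S2) If $\delta>0$ and $b^A_p(M)\le1-1/\delta$, then $M+\delta A\in\operatorname{Ab}((1-\partial_A)p)$ and $b^N_{(1-\partial_A)p}(M+\delta A)\le b^N_p(M)$.

The inequalities are equation (10) and Lemmas 5.7 and 5.10 of [14], applied to $p(M+s_1A+s_2N)$. The membership in (S2) follows from (S1), since $(1-\partial_A)p=(1-b_p^A)p$.

Define
$$p_k=\prod_{j>k}(1-\partial_{A_j})\det,\qquad R_k=(1+\sqrt\tau)^2I-\sum_{j\le k}N_j.$$
We make the choices so that $R_k\in\operatorname{Ab}(p_k)$ for all $k$.

*Initial step.* Let $t=\tau+\sqrt\tau$ and $\delta=1+\sqrt\tau$. We have $tI\in\operatorname{Ab}(\det)$, and $b^{A_j}_{\det}(tI)\le\tau/t=1-1/\delta$ for all $j$. Applying (S2) to $A_1,\dots,A_K$ in turn gives $tI+\delta\sum_jA_j\in\operatorname{Ab}(p_0)$. This matrix is $\preceq(t+\delta)I=R_0$, so $R_0\in\operatorname{Ab}(p_0)$.

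*Inductive step.* Suppose $R=R_{k-1}$ belongs to $\operatorname{Ab}((1-\partial_{A_k})p_k)$. For $N\succeq0$, the polynomial $u(s)=p_k(R+N+sA_k)$ satisfies $u-u'>0$ on $[0,\infty)$. Hence
$$u(0)=\int_0^\infty\exp(-s)\,\bigl(u(s)-u'(s)\bigr)\,ds>0.$$
Thus $R\in\operatorname{Ab}(p_k)$, and $b^{A_k}_{p_k}(R)<1$. The map $A\mapsto b^A_{p_k}(R)$ is linear and nonnegative on PSD matrices. So some offered matrix $N_k$ satisfies $b^{N_k}_{p_k}(R)<1$, and we choose it.

For $N\succeq0$, the polynomial $v(s)=p_k(R+N+sN_k)$ is real-rooted and positive on $[0,\infty)$. By (S1), its roots $s_i<0$ satisfy $\sum_i1/|s_i|=b^{N_k}_{p_k}(R+N)<1$. They all lie below $-1$, so $v(-1)>0$. This proves $R_k\in\operatorname{Ab}(p_k)$.

At the end $R_K\in\operatorname{Ab}(\det)$. Then $\det(R_K+sI)>0$ for all $s\ge0$, so $R_K$ is positive definite. $\square$

**A greedy rule.** Keep the notation of Part 1, and let $d=\operatorname{rank}Q\le hK$. At step $k$, at least $m/2$ colours have $\operatorname{tr}M_{k,c}\le4h/m$. Draw one of them uniformly, and put $N_k=\frac m{4h}M_{k,c}$. Then $0\preceq N_k\preceq I$ and $\mathbb EN_k\preceq A_k/(2h)$. Since $\exp s\le1+2s$ on $[0,1]$, we get $\log\mathbb E\exp N_k\preceq A_k/h$.

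For symmetric $H$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(H+N_k)\le\operatorname{tr}\exp(H+\log\mathbb E\exp N_k)$ [20, Corollary 3.3]. So the colour that minimizes
$$\Psi_k=\operatorname{tr}\exp\Bigl(\sum_{i\le k}N_i+\frac1h\sum_{i>k}A_i\Bigr)$$
achieves $\Psi_k\le\Psi_{k-1}$. Since $\Psi_0=d\exp(1/h)$, the resulting colouring satisfies $Q_g\preceq\frac4m(1+h\log d)\,Q$.

## Appendix C. Proof of Theorem 2.2

Writing each conditional variance as a sum over pairs gives
$$J_{Y|Z}(\theta)=\mathbb E_\mu\sum_{\substack{y<y'\\ g(y)=g(y')}}\frac{\eta_y\eta_{y'}}{\eta(g(y)|X)}(\theta_y-\theta_{y'})^2\le Q_g(\theta),$$
because $\eta(g(y)|X)\ge\eta_y+\eta_{y'}$. Therefore $Q_g\preceq\alpha Q$ implies $\rho(g)\le\alpha\kappa$.

In case (F), we apply Part 2 of Theorem 2.4. In case (H), the form $Q_U$ vanishes on the subspace $\mathcal N_U$ of (2). Its rank is thus at most $h|U|$, and Part 1 applies.

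In case (C), take the colouring for $P^I$ and $\varphi\equiv1$. Each of $Q_g(\theta)$, $Q(\theta)$ and $J_Y(\theta)$ is the $\nu$-integral of the corresponding form evaluated at the vector $\theta(x_2,\cdot)\in\mathbb R^K$. Hence the inequality $Q_g\le\alpha Q$ carries over, and $\kappa$ is the same as for $\varphi\equiv1$.

It remains to check that ambiguity $r$ implies $\kappa\le r-1$. With $\bar\theta=\sum_y\eta_y\theta_y$,
$$\frac{\eta_y\eta_{y'}}{\eta_y+\eta_{y'}}(\theta_y-\theta_{y'})^2=\min_c\bigl[\eta_y(\theta_y-c)^2+\eta_{y'}(\theta_{y'}-c)^2\bigr]\le\eta_y(\theta_y-\bar\theta)^2+\eta_{y'}(\theta_{y'}-\bar\theta)^2.$$
Only pairs within $S(X)$ contribute to $Q$, and each class belongs to at most $r-1$ of them. Summing and taking expectations gives $Q\le(r-1)J_Y$. $\square$

## Appendix D. Proof of Theorem 2.3

Put $s=\lfloor r/2\rfloor\ge r/3$ and $j=\lceil1/(2\varepsilon)\rceil-1$. Then $j\ge4$ and $1/(4\varepsilon)\le j<1/(2\varepsilon)$.

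For $N\ge2$, take $K=sN$ classes, divided into groups $0,\dots,N-1$ of size $s$. An input is an unordered pair of distinct groups. Let $\mu$ be uniform, and let $\eta(\cdot|x)$ be uniform on the $2s$ classes of the two groups.

**Lemma D.1.** *Suppose that for every $x$ and $y\in S(x)$, the family $\mathcal T$ contains a $\{0,1\}$-valued function $\theta$ with $\theta(x,y)=1$, such that $\theta$ equals one at no more than $j$ points of the support of $P^0$, all with different inputs. Then $\rho(g)\le\varepsilon$ implies that $g$ is injective.*

*Proof.* Suppose $g(y)=g(y')$ with $y\ne y'$. Choose $x$ with $y,y'\in S(x)$, and take the function $\theta$ for $(x,y)$. Its conditional variance given the input is at most $1/(2s)$, and is nonzero for at most $j$ inputs.

Let $n\ge2$ be the number of classes in $S(x)$ with colour $g(y)$. Given $X=x$, the expected variance of $\theta$ given $Z$ is
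$$\frac n{2s}\cdot\frac1n\Bigl(1-\frac1n\Bigr)\ge\frac1{4s}.$$
Thus $\rho(g)\ge1/(2j)>\varepsilon$. $\square$

**Cases (H) and (C).** Let $N=hj$. For the input $\{a,b\}$, let $\varphi$ be the standard basis vector with index $a+b \bmod h$. For each class $y$ and index $i$, the family contains $(x',y')\mapsto\varphi_i(x')\mathbf 1\{y'=y\}$. For a fixed group $a$, at most $j$ groups $b$ have $a+b\equiv i \pmod h$. So Lemma D.1 applies, and $m\ge shj\ge rh/(12\varepsilon)$. Case (C) is the case $h=1$ with a constant context.

**Case (F), first construction.** Suppose $D\ge r$, and let $N=\lfloor\sqrt{jD/s}\rfloor\ge2$. The support of $P^0$ has $sN(N-1)\le jD$ points. List them input by input, and distribute them cyclically among $D$ cells. Each cell gets at most $j$ points. These have different inputs, because $2s\le D$. Let $\mathcal T$ be spanned by the indicators of the cells. By Lemma D.1,
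$$m\ge sN\ge\tfrac12\sqrt{sjD}\ge\tfrac17\sqrt{rD/\varepsilon}.$$

**Case (F), second construction.** Let $M=\lfloor r/(9\varepsilon)\rfloor\ge r$ and $K=3M$. The input is $(S,\sigma)$, where $S$ is a uniform $r$-subset of $[K]$ and $\sigma\in\{\pm1\}^K$ is uniform and independent of $S$. Let $\eta$ be uniform on $S$, and let $\mathcal T$ be spanned by $\theta(x,y)=\sigma_y$. The empirical variance of $n$ independent signs has mean $1-1/n$. Therefore
$$J_Y(\theta)=\frac{r-1}r,\qquad J_{Y|Z}(\theta)=\frac{\mathbb E[r-|g(S)|]}r.$$
If $m\le M$, there are $M$ disjoint pairs of classes that $g$ merges. The quantity $r-|g(S)|$ is at least the number of these pairs contained in $S$. Hence
$$\rho(g)\ge\frac M{r-1}\cdot\frac{r(r-1)}{3M(3M-1)}>\frac r{9M}\ge\varepsilon.$$
So $\rho(g)\le\varepsilon$ requires $m>r/(9\varepsilon)$.

If $D<r$, then $\sqrt{rD/\varepsilon}\le r/\varepsilon$. For every $D$, one of the two constructions therefore requires $m\ge\frac19\max\{r/\varepsilon,\sqrt{rD/\varepsilon}\}$, which implies the claim. $\square$

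## Appendix E. Proofs of Theorem 2.5 and Corollary 2.6

**Proof of Theorem 2.5.** We have $J^P_Y(\xi)=\min_f\mathbb E_P(\xi-f(X))^2$, and similarly for $J^P_{Y|Z}$ with $f(X,Z)$. Hence an inequality $P\le cP'$ between measures implies the same inequality between the corresponding forms.

For $\theta\in\mathcal T_B$, each of the ratios
$$\frac{p_\theta(y|x)}{\eta(y|x)},\qquad\frac{p_\theta(z|x)}{\eta(z|x)},\qquad\frac{p_\theta(y|x,z)}{\eta(y|x,z)}$$
lies in $[1/B,B]$ almost surely. In particular $(a/B)P^0\le P^e\le\Gamma aBP^0$. This gives $J^{P^e}_{Y|Z}\le\Gamma B^2\rho(g)J_Y^{P^e}\le\varepsilon J^{P^e}_Y$.

Put $\xi=\theta-\theta^e$ and $\theta_t=\theta^e+t\xi$, which lies in $\mathcal T_B$ for $t\in[0,1]$. For a probability vector $\pi$ and $\pi_t\propto\pi\exp(t\xi)$, Taylor's formula gives
$$\mathrm{KL}(\pi\|\pi_1)=\log\mathbb E_\pi\exp\xi-\mathbb E_\pi\xi=\int_0^1(1-t)\operatorname{Var}_{\pi_t}(\xi)\,dt.$$
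We apply this given $X$ and given $(X,Z)$. With the chain rule for the divergence, we obtain
$$\Delta^e_Y(\theta)=\int_0^1(1-t)J_Y^{P_t}(\xi)\,dt,\qquad \Delta^e_Y(\theta)-\Delta^e_Z(\theta)=\int_0^1(1-t)J_{Y|Z}^{P'_t}(\xi)\,dt,$$
where
$$P_t=\mu^e(dx)\,p_{\theta_t}(y|x)\ge\frac aBP^0,\qquad P'_t=\mu^e(dx)\,p_{\theta^e}(g(y)|x)\,p_{\theta_t}(y|x,g(y))\le\Gamma aB^2P^0.$$
Consequently
$$0\le\Delta^e_Y(\theta)-\Delta^e_Z(\theta)\le\tfrac12\Gamma aB^2\rho(g)J_Y(\xi)\le\Gamma B^3\rho(g)\,\Delta^e_Y(\theta).\qquad\square$$

**Proof of Corollary 2.6.** The distribution of $(X_1,\psi(X_2),Y)$ has the same form as $P^e$, with $\nu$ replaced by its image and $q^e$ by $\mathbb E_\nu[q^e(X_2|y)\mid\psi]$. The new densities still take values in $[a,Ba]$. So the transformed domains belong to case (C) with the same $P^I$. Their tilts are the logarithms of these densities, and they are $(B,B)$-bounded.

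The hierarchies of Theorems 2.1 and 2.2 do not depend on $\psi$. The first claim follows from Theorem 2.1. For the second, Theorem 2.2 gives $B^4\rho(g)\le\varepsilon$, and we apply Theorem 2.5 with $\theta=\theta^{e'}$. $\square$

## Appendix F. Proof of Theorem 3.1

Tilts that are a.e. constant on $S(x)$ do not affect the model, so we pass to the quotient by them. If the quotient is zero, the estimator is an average of $\mathbb E[\ell|X,Z]$ and the claim is immediate.

Otherwise, choose a basis $T=(T_1,\dots,T_d)$ and write $\theta=t^\top T$. The essential supremum of the oscillation on $S(x)$ is a norm on the quotient. So $\mathcal T_B$ is a compact ball, and the true parameter $t_0$ is an interior point. Below, all expectations and information matrices refer to $P^e$. We have $J_Y\succ0$, and Theorem 2.5 gives
$$J_Z\succeq(1-\varepsilon)J_Y\succ0,\qquad J_{Y|Z}\preceq\frac\varepsilon{1-\varepsilon}J_Z.\tag{3}$$

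The function $t\mapsto\log(p_t(z|x)/\eta(z|x))$ is smooth. It and its first three derivatives are uniformly bounded on $\mathcal T_B$. By Theorem 2.5, its expectation has the unique maximizer $t_0$, where the Hessian is $-J_Z$. The standard theorems on M-estimators [21, Theorems 5.7 and 5.23] give
$$\sqrt n(\hat t-t_0)=J_Z^{-1}\frac1{\sqrt n}\sum_iU(x_i,z_i)+o_P(1),$$
where the score $U=\mathbb E[T|X,Z]-\mathbb E[T|X]$ has covariance $J_Z$.

Let $L_t(x,z)=\sum_{g(y)=z}p_t(y|x,z)\ell(x,y)$. Its gradient in $t$ is $\operatorname{Cov}_t(\ell,T|x,z)$. Its first two derivatives are bounded by a constant times $\mathbb E[|\ell|\mid x,z]$. Put $c=\mathbb E\operatorname{Cov}(\ell,T|X,Z)$. Taylor expansion and the law of large numbers give
$$\sqrt n\bigl(\hat{\mathcal R}^e[\ell]-\mathbb E\ell\bigr)=\frac1{\sqrt n}\sum_i\bigl(L_{t_0}-\mathbb E\ell+c^\top J_Z^{-1}U\bigr)(x_i,z_i)+o_P(1).$$
The central limit theorem gives asymptotic normality.

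To bound the variance, write $\operatorname{Var}(\ell)=V_1+V_2$, where $V_1=\operatorname{Var}(L_{t_0})$ and $V_2=\mathbb E\operatorname{Var}(\ell|X,Z)$. By the Cauchy–Schwarz inequality and (3), for every $v$,
$$(v^\top c)^2\le V_2\,v^\top J_{Y|Z}v\le\frac{\varepsilon V_2}{1-\varepsilon}\,v^\top J_Zv.$$
Taking $v=J_Z^{-1}c$ gives $\operatorname{Var}(c^\top J_Z^{-1}U)=c^\top J_Z^{-1}c\le\varepsilon V_2/(1-\varepsilon)$. Therefore
$$\sigma^2\le\Bigl(\sqrt{V_1}+\sqrt{\tfrac{\varepsilon}{1-\varepsilon}V_2}\Bigr)^2\le\Bigl(1+\frac\varepsilon{1-\varepsilon}\Bigr)(V_1+V_2)=\frac{\operatorname{Var}(\ell)}{1-\varepsilon}.$$
The last claim follows from consistency, since $\Lambda$ and $\mathcal E_{ad}$ are finite. $\square$

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.

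[3] S. Toyota, K. Fukumizu. Invariance learning based on label hierarchy. arXiv:2203.15549, 2022.

[4] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.

[5] I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. *ICLR*, 2021.

[6] S. Toyota, K. Fukumizu. Out-of-distribution optimality of invariant risk minimization. *TMLR*, 2024.

[7] Y. Jia, J. Bradic. Multi-environment invariance learning with missing data. arXiv:2601.07247, 2026.

[8] Y. Gu, K. Liao, T. Cai. Unveiling invariant and transferable latent factors across heterogeneous environments via ATLAS. arXiv:2607.18209, 2026.

[9] S. Maity, M. Yurochkin, M. Banerjee, Y. Sun. Understanding new tasks through the lens of training data via exponential tilting. *ICLR*, 2023.

[10] D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.

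[11] J. Xu, S. Jha, A. Singh, B. Wilder. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704, 2026.

[12] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[13] H. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory*, 1976.

[14] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015. Numbering follows arXiv:1306.3969.

[15] M. Cohen. Improved spectral sparsification and Kadison–Singer for sums of higher-rank matrices. Lecture at Banff International Research Station, 2016.

[16] P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255, 2018.

[17] R. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, 1949.

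[18] E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[19] A. Jadbabaie, A. Saberi, S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[21] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
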